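\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\td}{\widetilde d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\spn}{span}

\title{Global Identifiability of Deep Polynomial Neural Networks\\ from Their Two-Layer Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The localization theorem of Usevich, Borsoi, D\'erand and Clausel says that a generic deep polynomial neural network has finitely many representations, provided that its two-layer blocks, with suitably reduced inputs, have this property. Under the same hypothesis, we determine all the representations. Their number is exactly the product of the numbers of representations of the two-layer blocks. Hence the network is globally identifiable if and only if every block is. This settles a conjecture of those authors: it fails as stated, but only when it already fails for one block. The result holds over the real and complex numbers, with or without biases, and for any number of outputs. It gives global identifiability of pyramidal networks from degree two on, of encoder-decoder networks, and of networks far wider than Kruskal's bound allows.
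\end{abstract}

\section{Introduction}
A polynomial neural network (PNN) alternates affine maps with coordinatewise powers. The functions computed by a fixed architecture are Zariski dense in an algebraic variety, its \emph{neurovariety} \cite{KTB}. Permuting or rescaling hidden neurons does not change the function. An architecture is \emph{globally identifiable} if a generic network has no other ambiguity, and \emph{finitely identifiable} if it has finitely many. Only the first property ensures that the hidden features are determined by the function.

For two layers, both properties are questions about tensor decompositions. Usevich, Borsoi, D\'erand and Clausel \cite[Theorem 11]{UBDC} showed that finite identifiability passes from two-layer blocks to deep networks. Their proof computes the rank of a Jacobian, which gives no control on the number of points in a fiber. They conjectured that their hypothesis also gives global identifiability \cite[Conjecture 40]{UBDC}.

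\subsection{Our contribution}
We keep the hypothesis of \cite[Theorem 11]{UBDC} and replace its conclusion by an exact count (Theorem~\ref{thm:main}). The number of representations of a generic network is a product over its two-layer blocks, so depth creates no new ambiguity. Moreover, a block can contribute a factor larger than one only if its input layer is as narrow as every earlier layer.

This characterizes the architectures for which the conjecture holds (Corollary~\ref{cor:conj}). They include all those whose reduced blocks are globally identifiable. In the remaining cases the number of representations can grow exponentially with the depth (Example~\ref{ex:nine}). We deduce global identifiability for pyramidal and bottleneck networks, and lower the activation thresholds for global identifiability. Networks with biases are covered by the same proof, under a weaker hypothesis than in \cite{UBDC}.

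\subsection{Related works}
\textbf{Polynomial NNs:} Neurovarieties were introduced in \cite{KTB}. Finkel et al.\ \cite{FRWY} treated activation degrees that are quadratic in the widths; in that range, \cite[Theorem A.2]{KMSSW} gives uniqueness for explicit parameters. The closest result to ours is due to Massarenti and Mella \cite[Theorem B]{MM}. They prove global identifiability without biases when all widths, including the output width, are at least two and $r_\ell\ge 2d_\ell-1$. These conditions force the degrees to grow with the widths. Theorem~\ref{thm:main} covers that range, as well as single outputs and arbitrarily wide networks of degree two. Tang et al.\ \cite{TCDF} recover pyramidal networks of even degree at least four from queries, under sign and spectral gap assumptions.

\textbf{NN identifiability:} Generic polynomial activations of large degree are studied in \cite{KMMM,CH}, and polynomial residual networks in \cite{DMK}. For ReLU networks, identifiability of consecutive pairs of layers need not pass to their composition \cite[Proposition 16]{GGM}.

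\textbf{Tensors and NNs:} Two decompositions of a generic tensor give the same tangent space. The use of this fact to prove uniqueness is developed in \cite{CC,CO,COV,CM}, and we borrow it. Those works concern sums of independent generic terms, whereas the neurons of a deep network share their lower layers. The last layer map and the pure-power certificate used below come from \cite{UBDC}. Our addition is a further degeneration of that certificate, in which the neurons of any competing representation can be located.

\section{Setup and background}
\subsection{Polynomial neural networks: with and without bias}
Let $\FF=\RR$ or $\CC$. An architecture consists of widths $d_0,\dots,d_L\ge1$ and degrees $r_1,\dots,r_{L-1}\ge2$, with $L\ge2$. We write $\rho_r$ for the coordinatewise $r$-th power.

\begin{definition}[PNN and hPNN]
The network with parameter $\theta=(f_1,\dots,f_L)$, where $f_\ell(x)=W_\ell x+b_\ell$ and $W_\ell\in\FF^{d_\ell\times d_{\ell-1}}$, is
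\[
F_\theta=f_L\circ\rho_{r_{L-1}}\circ f_{L-1}\circ\dots\circ\rho_{r_1}\circ f_1 .
\]
We put $\beta=1$ for the model with free biases, and $\beta=0$ for the homogeneous model (hPNN), in which all $b_\ell=0$.
\end{definition}

Set $\td_\ell=\min\{d_0,\dots,d_\ell\}$. The $\ell$-th \emph{block} is the two-layer network $(f_\ell,f_{\ell+1})$, of architecture $((d_{\ell-1},d_\ell,d_{\ell+1}),r_\ell)$. The $\ell$-th \emph{reduced block} is the architecture $((\td_{\ell-1},d_\ell,d_{\ell+1}),r_\ell)$. Both are taken with the same $\beta$ as the network.

\subsection{Equivalent representations and identifiability}
Two parameters are \emph{equivalent} if
\[
f'_\ell=P_\ell D_\ell\circ f_\ell\circ D_{\ell-1}^{-r_{\ell-1}}P_{\ell-1}^{\mathsf T}
\]
for permutation matrices $P_\ell$ and invertible diagonal matrices $D_\ell$, where the factors with index $0$ or $L$ are omitted. If all $P_\ell=I$, we speak of a \emph{rescaling}. A \emph{representation} of $F_\theta$ is a parameter $\theta'$ of the same architecture with $F_{\theta'}=F_\theta$.

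\begin{definition}[Number of representations]
Let $N_\FF(\theta)$ be the number of equivalence classes of representations of $F_\theta$ over $\FF$. The architecture is \textbf{finitely identifiable} if $N_\FF(\theta)<\infty$ for almost all $\theta$, and \textbf{globally identifiable} if $N_\FF(\theta)=1$ for almost all $\theta$.
\end{definition}

Below, \emph{generic} means outside a proper algebraic subset. We use the following consequence of Kruskal's theorem \cite[Proposition 12 and Corollary 28]{UBDC}. A generic network of architecture $((a,d,n),r)$ has a unique representation if
\begin{equation}\label{eq:kruskal}
\min(a,d)+\beta\ge2\quad\text{and}\quad r\ge\frac{2(d+\beta)-\min(d+\beta,n)}{\min(a,d)+\beta-1}.
\end{equation}

\subsection{Link to neurovarieties}
Let $T_\theta$ be the range of the complex Jacobian of $\theta\mapsto F_\theta$. The next lemma collects standard facts. For hPNNs its first assertion is \cite[Proposition 10]{UBDC}.

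\begin{lemma}\label{lem:fiber}
An architecture is finitely identifiable, over either field, if and only if the kernel of the Jacobian generically has dimension $d_1+\dots+d_{L-1}$. Suppose this holds, and let $\Omega$ be a nonempty Zariski open set of parameters. For generic $\theta$, every complex representation $\theta'$ of $F_\theta$ satisfies:
\begin{enumerate}
\item[(a)] $T_{\theta'}=T_\theta$;
\item[(b)] some rescaling of $\theta'$, with real factors if $\theta'$ is real, lies in $\Omega$;
\item[(c)] all weights of $\theta'$ are nonzero, and the outputs of each hidden layer, together with $1$ if $\beta=1$, are linearly independent.
\end{enumerate}
\end{lemma}

\section{Main results}
\subsection{Main results on the global identifiability of deep networks}

\begin{theorem}[Global localization theorem]\label{thm:main}
Let $\FF\in\{\RR,\CC\}$ and $\beta\in\{0,1\}$. Suppose that the reduced block $((\td_{\ell-1},d_\ell,d_{\ell+1}),r_\ell)$ is finitely identifiable for $\ell=1,\dots,L-1$. Then, for generic $\theta=(f_1,\dots,f_L)$,
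\begin{equation}\label{eq:product}
N_\FF(\theta)=\prod_{\ell=1}^{L-1}N_\FF(f_\ell,f_{\ell+1})<\infty .
\end{equation}
Moreover, the $\ell$-th factor equals $1$ whenever $d_{\ell-1}>\td_{\ell-1}$.
\end{theorem}

For $\beta=0$, the finiteness of $N_\FF(\theta)$ is \cite[Theorem 11]{UBDC}. A block with $d_{\ell-1}=\td_{\ell-1}$ coincides with its reduced block, so we obtain at once:

\begin{corollary}[Localization of global identifiability]\label{cor:conj}
Under the hypothesis of Theorem~\ref{thm:main}, the network is globally identifiable if and only if every block with $d_{\ell-1}=\td_{\ell-1}$ is. In particular, if all reduced blocks are globally identifiable, then so is the network.
\end{corollary}

The condition on the blocks cannot be dropped, even over $\RR$. Thus \cite[Conjecture 40]{UBDC} needs exactly this amendment.

\begin{example}\label{ex:nine}
Take the hPNN whose widths are $k$ copies of $(3,8,8)$ written in a row, with degrees $(3,7,2,3,7,2,\dots,3)$. It satisfies the hypothesis of Theorem~\ref{thm:main}. A generic such network has exactly $9^k$ representations, over $\RR$ and over $\CC$.
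\end{example}

\subsection{Implications for specific architectures}
The next architectures were shown to be finitely identifiable in \cite[Corollaries 16 and 19]{UBDC}.

\begin{corollary}[Pyramidal and bottleneck networks]\label{cor:pyr}
The following architectures are globally identifiable, with or without biases:
\begin{enumerate}
\item[(i)] $d_0\ge\dots\ge d_{L-1}\ge2$, with any $d_L$ and any degrees such that $(d_L,r_{L-1})\ne(1,2)$;
\item[(ii)] $d_0\ge\dots\ge d_b\le\dots\le d_L$, with $d_b\ge2$ and $d_\ell\le r_\ell(d_b-1)$ for $b<\ell<L$.
\end{enumerate}
\end{corollary}

In the case excluded from (i), the last block is not finitely identifiable. For arbitrary widths, the threshold $2d_\ell-1$ of \cite{MM} can be lowered by up to about one half.

\begin{corollary}[Activation thresholds]\label{cor:thr}
An hPNN with $d_0,\dots,d_{L-1}\ge2$ is globally identifiable if
\[
r_\ell\ge d_\ell-1+d_\ell/d_{\ell+1}\qquad(\ell=1,\dots,L-1).
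\]
When $d_{\ell-1}=2$, the $\ell$-th inequality is necessary even for finite identifiability.
\end{corollary}

Any uniqueness theorem for generic tensors can now be transferred to deep networks. The next result allows widths of order $\td_{\ell-1}^{\,r_\ell-1}/r_\ell!$, whereas \eqref{eq:kruskal} allows at most $r_\ell\td_{\ell-1}$.

\begin{corollary}[Beyond Kruskal's bound]\label{cor:cov}
Consider an hPNN with $d_0,\dots,d_{L-1}\ge2$ such that, for all $\ell$,
\[
r_\ell\ge3\quad\text{and}\quad \td_{\ell-1}d_\ell<\binom{\td_{\ell-1}+r_\ell-1}{r_\ell}.
\]
If $d_L=1$, $d_{L-2}=\td_{L-2}$, and $(d_{L-2},d_{L-1},r_{L-1})$ is $(3,9,6)$, $(4,8,4)$ or $(6,9,3)$, then a generic network has exactly two complex representations. In all other cases the architecture is globally identifiable.
\end{corollary}

\subsection{PNNs with biases}
For $\beta=1$, finite identifiability is proved in \cite[Proposition 27]{UBDC} when the hPNNs $((\td_{\ell-1}+1,d_\ell+1,d_{\ell+1}),r_\ell)$ are finitely identifiable. That condition implies our hypothesis by \cite[Lemma 26]{UBDC}. It is strictly stronger: the PNN $((1,1,1),2)$ is globally identifiable, while the hPNN $((2,2,1),2)$ is not finitely identifiable.

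\section{Proofs and main tools}
\subsection{Recovering the last hidden layer}
Let $L\ge3$ and write
\[
r=r_{L-1},\quad d=d_{L-1},\quad n=d_L,\quad R=r_1\cdots r_{L-2},\quad e=d_{L-2}+\beta,\quad m=\td_{L-2}+\beta .
\]
Let $h$ be the vector of outputs of hidden layer $L-2$. Let $U$ be the span of its entries, and of $1$ if $\beta=1$. With $q=f_{L-1}\circ h$, and with $w_k$ the columns of $W_L$, we have
\[
F_\theta=\sum_{k=1}^d w_kq_k^r+b_L .
\]
Primes denote the same objects for another parameter $\theta'$.

\begin{proposition}\label{prop:key}
Suppose that the first $L-1$ layers and the last reduced block are finitely identifiable. Then so is the whole architecture. For generic $\theta$ and every complex representation $\theta'$ of $F_\theta$:
\begin{enumerate}
\item[(a)] if $e>m$ or $d=1$, then each $q'_j$ is proportional to some $q_k$;
\item[(b)] if $e=m$, then each $q'_j$ lies in $U$.
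\end{enumerate}
\end{proposition}

The proof occupies Appendices~\ref{app:shallow} and~\ref{app:key}. It starts from the inclusion $\CC^n(q'_j)^r+w'_j(q'_j)^{r-1}U'\subset T_\theta$. We move the lower layers towards the map $x\mapsto(x_1^R,x_2^R,\dots)$ and expand all polynomials near several points of one of its fibers. In the limit, a polynomial of degree $R$ becomes a tuple of affine functions that differ by constants. The inclusion then becomes a statement about the reduced block.

\subsection{Proof of the main result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $L$. There is nothing to prove for $L=2$. Let $L\ge3$. Proposition~\ref{prop:key} applies and gives finiteness. Let $\theta$ be generic, and let $\theta'$ be a representation of $F_\theta$ over $\FF$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:fiber}(c), $q'=g\circ h$ for a unique layer $g$, which is defined over $\FF$.

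We claim that $(g,f'_L)$ is a representation of the last block. In case (a), the $q'_j$ are nonzero and pairwise nonproportional, so $q'=PDq$ with $P$ a permutation and $D$ diagonal. Lemma~\ref{lem:fiber}(c) then shows that $(g,f'_L)$ is equivalent to $(f_{L-1},f_L)$. Every representation of the last block arises from some $\theta'$, so $N_\FF(f_{L-1},f_L)=1$ in this case. This proves the last assertion of the theorem. In case (b), the map $h$ has dense image over $\CC$. Indeed, full row rank of its Jacobian is an open condition, and it holds for the admissible choice $h=(x_1^R,\dots,x_{d_{L-2}}^R)$. We may therefore cancel $h$ from $F_{\theta'}=F_\theta$, which proves the claim.

Let $(g_i,f_L^i)$, for $1\le i\le N_\FF(f_{L-1},f_L)$, be representatives of the classes of representations of the last block, with $g_1=f_{L-1}$. By the claim, each representation of $F_\theta$ is equivalent to some $(\vartheta,f_L^i)$, where $\vartheta$ is an $(L-1)$-layer representation of $g_i\circ h$. Conversely, each such pair represents $F_\theta$.

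Suppose that $(\vartheta,f_L^i)$ and $(\vartheta',f_L^j)$ are equivalent. The transformation of the last hidden layer carries $(g_i,f_L^i)$ to $(g_j,f_L^j)$, so $i=j$. That transformation is then the identity, because the entries of $g_i\circ h$ are nonzero and pairwise nonproportional. Hence $\vartheta$ and $\vartheta'$ are equivalent. It follows that
\[
N_\FF(\theta)=\sum_i N_\FF(f_1,\dots,f_{L-2},g_i)=\sum_iN_\FF(f_{L-2},g_i)\prod_{\ell=1}^{L-3}N_\FF(f_\ell,f_{\ell+1}).
\]
The second equality is the induction hypothesis. It applies by Lemma~\ref{lem:fiber}(b), since all these counts are invariant under rescaling.

If the sum has one term, this is \eqref{eq:product}. Otherwise we are not in case (a), so $d_{L-1}\ge2$ and $d_{L-2}=\td_{L-2}\le d_{L-3}$. Also $m\ge2$, by the parameter count \eqref{eq:count} below. Block $L-2$ therefore satisfies \eqref{eq:kruskal}. Using Lemma~\ref{lem:fiber}(b) again, $N_\FF(f_{L-2},g_i)=1$ for all $i$, and \eqref{eq:product} follows.
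\end{proof}

\section{Discussion}
Throughout the range of the localization theorem, the generic fiber of a deep PNN is determined by the fibers of its blocks. Global identifiability in that range is thus a question about partially symmetric tensors. Two limitations remain. First, the formula is only generic, and it fails at special parameters \cite[Example 41]{UBDC}. Second, we make no claim when a reduced block is not finitely identifiable. Some hypothesis is needed there, since identifiable blocks can compose to a network with infinite fibers \cite[Appendix E]{UBDC}.

\appendix
\section*{A roadmap to the appendices}
Appendix~\ref{app:fiber} proves Lemma~\ref{lem:fiber}. Appendix~\ref{app:shallow} derives the properties of the reduced block that we need. Appendix~\ref{app:key} proves Proposition~\ref{prop:key}, and Appendix~\ref{app:cor} proves the corollaries and Example~\ref{ex:nine}. We work over $\CC$ unless stated otherwise.

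\section{Generic fibers}\label{app:fiber}
\begin{proof}[Proof of Lemma~\ref{lem:fiber}]
Put $\Delta=d_1+\dots+d_{L-1}$. The rescalings of a parameter with nonzero weights form an irreducible orbit of dimension $\Delta$. This orbit is closed. Indeed, if the rescaled weights stay bounded, then $D_1,\dots,D_{L-1}$ are bounded, by going forward from $W_1$. Their inverses are bounded too, by going backward from $W_L$.

So the generic kernel has dimension at least $\Delta$. If it is larger, the constant rank theorem gives fibers of dimension greater than $\Delta$ over both fields, and finite identifiability fails.

Suppose it equals $\Delta$. By generic smoothness \cite[III.10.7]{Ha}, the generic fiber is smooth of pure dimension $\Delta$, and at each of its points $T_{\theta'}$ is the tangent space of the neurovariety at $F_\theta$. This gives (a). Shrink $\Omega$ so that all weights are nonzero on it. By the fiber dimension theorem, the generic fiber meets the complement of $\Omega$ in dimension less than $\Delta$. Each of its finitely many components therefore contains a point of $\Omega$, and equals the orbit of that point.

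This gives finite identifiability over $\CC$. It also gives (b), since real rescalings are Zariski dense among complex ones. An equivalence between real parameters with nonzero weights has real $D_1,D_2,\dots$, so finite identifiability holds over $\RR$ as well.

Finally, a linear relation among the outputs of layer $\ell$ (and $1$, if $\beta=1$) could be added to a row of $f_{\ell+1}$. The orbit of $\theta'$ would then contain a line along which only $f_{\ell+1}$ varies. But only finitely many rescalings fix all the other layers. This proves (c).
\end{proof}

\section{Main tools: the reduced block}\label{app:shallow}
We use two facts about an irreducible projective variety $X$ that spans $\mathbb P^M$.
\begin{itemize}
\item \emph{General position.} The span of $d$ generic points of $X$ avoids any given linear subspace of codimension at least $d$, and the points are independent modulo that subspace. (Choose the points one at a time.)
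\item \emph{Trisecant lemma} \cite[Proposition 2.6]{CC}. If $d\le M-\dim X$, this span contains no other point of $X$.
\end{itemize}

Let $\cP_j$ be the space of polynomials of degree at most $j$ in $t=(t_1,\dots,t_{m-1})$. Put $Z=\cP_1$ and $\kappa=\dim\cP_{r-1}$. For a space $V$ of polynomials, $\CC^nV$ means $\CC^n\otimes V$. Fix generic $v_1,\dots,v_d\in Z$ and $\bar w_1,\dots,\bar w_d\in\CC^n$. They are the parameters of the last reduced block, dehomogenized if $\beta=0$. The space
\[
H_k=\CC^nv_k^r+\bar w_kv_k^{r-1}Z
\]
has dimension $m+n-1$. By Lemma~\ref{lem:fiber}, finite identifiability of this block means that
\begin{equation}\label{eq:direct}
H_1+\dots+H_d+\beta\,\CC^n\subset\CC^n\cP_r\quad\text{is a direct sum.}
\end{equation}
In particular,
\begin{equation}\label{eq:count}
d(m+n-1)+\beta n\le n\kappa\,\frac{m+r-1}{r},
\end{equation}
and the following space has dimension $d$:
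\[
E=\spn\{\bar w_kv_k^{r-1}:1\le k\le d\}.
\]

Suppose $d\ge2$. Then $m\ge2$ by \eqref{eq:count}. Also $(r,n)\ne(2,1)$, since otherwise $v_1v_2\in H_1\cap H_2$. Call the block \emph{small} if $m=2$ and either $r=2$ or $(r,n)=(3,1)$. For a small block, \eqref{eq:count} forces $d=2$ and $\beta=0$.

\begin{lemma}\label{lem:E}
Suppose that $d\ge2$ and that the block is not small. Let $u\in\CC^n$ and $a\in Z$.
\begin{enumerate}
\item[(E1)] If $0\ne ua^{r-1}\in E$, then $u\in\CC\bar w_k$ and $a\in\CC v_k$ for some $k$.
\item[(E2)] If $uv_k^{r-1}+\bar w_kv_k^{r-2}a\in E$, then $u\in\CC\bar w_k$ and $a\in\CC v_k$.
\item[(E3)] If $n\ge2$, no nonzero polynomial $g$ satisfies $\CC^ng\subset E$.
\item[(E4)] If $r\ge3$, then $E\cap\CC^nZ=0$.
\item[(E5)] Let $n=1$ and $m\ge3$. An element of $E$ that is a polynomial in a single linear form is a multiple of some $v_k^{r-1}$.
\item[(E6)] Let $n=1$ and $m=2$, with $v_k$ proportional to $t+\alpha_k$. Then $d\le r-2$ and $E\cap v_k^{r-3}\cP_2=\CC v_k^{r-1}$. Moreover, $(t+s)^r-(t+\alpha_k)^r\notin E$ for all $s\ne\alpha_k$.
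\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(E3).} We have $(m+r-1)/r\le(m+1)/2$. So \eqref{eq:count} gives $d\le n\kappa/2$ for $n\ge2$, with strict inequality for $n\ge3$. In particular $d\le(n-1)\kappa$. By general position, no nonzero element of $E$ is supported on the first coordinate of $\CC^n$.

\emph{(E4).} By general position it suffices to show that
\begin{equation}\label{eq:room}
d\le n(\kappa-m)\qquad\text{for } r\ge3 .
\end{equation}
If $m=2$, then $\kappa=r$ and $d\le n(r+1)/(n+1)<n(r-2)+1$. The last inequality is equivalent to $(n-1)^2+n^2(r-3)>0$, which holds because the block is not small. If $m=r=3$, then $\kappa=6$ and $d\le10n/(n+2)<3n+1$. In the other cases, \eqref{eq:count} gives $\kappa-d/n\ge\kappa(1-1/m)(1-1/r)$. This is at least $5$ for $m=3$, $r\ge4$. For $m\ge4$ it is at least $(m^2-1)/3\ge m$, because $\kappa\ge m(m+1)/2$.

\emph{(E1).} The tensors $ua^{r-1}$ form a variety of dimension $m+n-2$ spanning $\mathbb P^{n\kappa-1}$. The trisecant lemma applies if $n\kappa-d>m+n-2$. For $r\ge3$ this follows from \eqref{eq:room}. Let $r=2$, so that $\kappa=m$ and $n\ge2$. If $d>m$, the bound in the proof of (E3) gives $n\ge3$ and $nm-d>nm/2\ge m+n-2$. If $d\le m$, the $v_k$ are independent and the $\bar w_k$ are pairwise nonproportional. Then $\sum c_k\bar w_kv_k$ has rank one only if a single $c_k$ is nonzero.

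\emph{(E2).} Write the given element as $\sum c_j\bar w_jv_j^{r-1}$ and multiply by $v_k$. By \eqref{eq:direct}, $c_j=0$ for $j\ne k$. Hence $uv_k+\bar w_ka=c_k\bar w_kv_k$, which gives the claim.

\emph{(E5).} Here $r\ge3$. Let $g=\sum c_kv_k^{r-1}$ be a polynomial in one linear form, with $s\ge2$ nonzero coefficients $c_k$. Put $\kappa''=\dim\cP_{r-2}\ge m$ and $\kappa'=\kappa-\kappa''$.

The homogeneous part of $g$ of degree $r-1$ is zero or a power of a linear form. General position and the trisecant lemma, applied to such powers in $m-1$ variables, force $d\ge\kappa'-m+2$. Next, the derivatives $\partial g=(r-1)\sum c_k(\partial v_k)v_k^{r-2}$ span a space of dimension at most one. Sylvester's rank inequality gives
\[
1\ge\min(s,m-1)+\min(s,\kappa'')-s,
\]
so $d\ge s\ge\kappa''+m-2$.

Adding the two bounds gives $2d\ge\kappa$. With \eqref{eq:count}, this yields $(m-2)(r-2)\le2$. Thus $(m,r)$ is $(3,3)$, $(3,4)$ or $(4,3)$. In these cases \eqref{eq:count} gives $d\le3,5,5$, while $\kappa''+m-2=4,7,6$. This is a contradiction.

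\emph{(E6).} The bound $d\le r-2$ is \eqref{eq:room}. For each polynomial $\phi$ of degree at most $r-1$, there is a linear functional on $\cP_{r-1}$ sending $(t+\sigma)^{r-1}$ to $\phi(\sigma)$ for all $\sigma$. The space $v_k^{r-3}\cP_2$ is spanned by the $\sigma$-derivatives of $(t+\sigma)^{r-1}$ of order at most two at $\alpha_k$. So the second assertion is Hermite interpolation with $d+2\le r$ conditions.

Suppose that $(t+s)^r-(t+\alpha_k)^r=r\int_{\alpha_k}^s(t+\sigma)^{r-1}d\sigma$ lies in $E$, with $s\ne\alpha_k$. Let $\pi(\sigma)=\prod_j(\sigma-\alpha_j)$. The functionals of $\pi$ and $\sigma\pi$ vanish on $E$, so both polynomials have integral zero from $\alpha_k$ to $s$. Make the affine change of variable that sends $(\alpha_k,s)$ to $(0,1)$. Then $\pi$ becomes a multiple of $\sigma\psi$, where $\psi$ is monic of degree $d-1$ and
\[
\int_0^1\sigma\psi\,d\sigma=\int_0^1\sigma^2\psi\,d\sigma=0 .
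\]
These two functionals of $\psi$ are independent already on $\spn\{1,\sigma\}$. Hence such $\psi$ form a set of dimension at most $d-3$, empty if $d=2$. Restoring the two parameters of the affine change, $(\alpha_1,\dots,\alpha_d)$ lies in a set of dimension at most $d-1$. This contradicts genericity.
\end{proof}

\section{Proof of the key proposition}\label{app:key}
\subsection{A degeneration of the lower layers}
If $\beta=0$, we dehomogenize by setting $x_m=1$. In both models, denote the remaining input variables by $y_1,y_2,\dots$, and let $A$ be the space of polynomials in $y$ of degree at most $R$. The Jacobian of the last layer map $(q,f_L)\mapsto f_L(\rho_r(q))$, with $q\in A^d$, has range
\[
K_\theta=\sum_{k=1}^d\big(\CC^nq_k^r+w_kq_k^{r-1}A\big)+\beta\,\CC^n .
\]
By the chain rule, $T_\theta\subset K_\theta$.

Let $\Gamma$ be the finite grid of points $\zeta$ in $y$-space with $\zeta_i^R=1$ for $i<m$, and $\zeta_i\in\{0,\dots,R\}$ for $i\ge m$. Let
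\[
\cO=\big(\CC[t]/(t_1,\dots,t_{m-1})^{r+1}\big)^\Gamma .
\]
Its elements are tuples $g=(g_\zeta)_{\zeta\in\Gamma}$ with entries in $\cP_r$. We identify $\cP_r$ with the tuples that do not depend on $\zeta$, and we fix a Hermitian inner product on $\cO$. Define
\begin{align*}
\cA&=\{b\in Z^\Gamma: b_\zeta-b_\eta\in\CC\text{ for all }\zeta,\eta\},\\
\cS&=\{g\in\CC^n\cO: g_\zeta-g_\eta\in E\text{ for all }\zeta,\eta\}.
\end{align*}
Products of at most $r$ elements of $\cA$ involve no truncation. The definitions give
\begin{equation}\label{eq:cancel}
g\in\CC^n\cP_{r-1},\quad b\in\cA\setminus Z,\quad gb\in\cS\quad\Longrightarrow\quad g\in E .
\end{equation}
We write $U^r$ for the span of the products of $r$ elements of $U$.

\begin{lemma}\label{lem:deg}
Let $\Sigma$ be a set of parameters that is dense in the Euclidean topology. There is a sequence of parameters $\theta\in\Sigma$ and of algebra homomorphisms $\iota:\CC[y]\to\cO$, injective on $A$, along which the following hold.
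\begin{enumerate}
\item[(i)] $\iota q_k\to v_k$ and $w_k\to\bar w_k$, and every limit of elements of $\iota A$ lies in $\cA$.
\item[(ii)] $\dim K_\theta=d(n-1+\dim A)+\beta n$, and every limit of elements of $\iota K_\theta$ lies in $\cS$.
\item[(iii)] If $e=m$, then $\iota U\to Z$, and every limit of elements of $\iota(K_\theta+\CC^nU^r)$ lies in $\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau\to0$ through positive values. Define $(\iota g)_\zeta$ to be the Taylor polynomial of order $r$, at $t=0$, of
\[
g\big(\zeta_1(1+\tau t_1)^{1/R},\dots,\zeta_{m-1}(1+\tau t_{m-1})^{1/R},\zeta_m,\zeta_{m+1},\dots\big).
\]
Let $\mu$ range over the monomials of $A$ other than $1,y_1^R,\dots,y_{m-1}^R$, and put $\bar\mu=(\mu(\zeta))_\zeta$. In each variable, the degree of $\mu$ is less than the number of grid values. Hence $1$ and the $\bar\mu$ are independent functions on $\Gamma$. Consider the basis
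\begin{equation}\label{eq:basis}
1,\qquad (y_i^R-1)/\tau\quad(i<m),\qquad \mu
\end{equation}
of $A$. Its image converges to the independent elements $1,t_i,\bar\mu$ of $\cA$. We repeatedly use the following fact: if spanning vectors converge to independent vectors, then their span converges to the span of the limits.

For $\ell\le L-2$, take $b_\ell=0$ and $W_\ell=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$, with an identity block of size $\td_{L-2}$. This is the certificate of \cite{UBDC}. It has $U=\spn\{1,y_1^R,\dots,y_{m-1}^R\}$, so $\iota U=Z$. For each $\tau$ we can thus choose the last two layers so that $\iota q_k=v_k$ and $w_k=\bar w_k$. Now pick $\theta\in\Sigma$ so close to this parameter that $\iota q_k$ and $w_k$ move by less than $\tau$. If $e=m$, the $e$ generators of $U$ are independent at the certificate, so we may require the same of $\iota U$. This proves (i).

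The space $K_\theta$ is spanned by three families:
\begin{itemize}
\item the $cq_k^r$, with $c$ in a fixed basis of a complement of $\CC\bar w_k$;
\item the $w_kq_k^{r-1}b$, with $b$ in \eqref{eq:basis};
\item a basis of $\beta\,\CC^n$.
\end{itemize}
Their images converge to a basis of the direct sum \eqref{eq:direct}, together with the vectors $\bar w_kv_k^{r-1}\bar\mu$. These limits are independent and lie in $\cS$. After discarding finitely many terms of the sequence, we get (ii).

If $e=m$, then $A=U\oplus\spn\{\mu\}$ for small $\tau$. So $K_\theta+\CC^nU^r$ is spanned by $\CC^nU^r$ and the $w_kq_k^{r-1}\mu$. In the same way, its image converges to $\CC^n\cP_r\oplus\bigoplus_\mu E\bar\mu\subset\cS$.
\end{proof}

By (ii), the Jacobian of the last layer map has a kernel of dimension $d$ for generic $\theta$. The Jacobian of the first $L-1$ layers generically has a kernel of dimension $d_1+\dots+d_{L-2}$. The chain rule and Lemma~\ref{lem:fiber} now show that the whole architecture is finitely identifiable.

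It remains to prove (a) and (b) of Proposition~\ref{prop:key}. The set of $\theta$ for which they fail is constructible, by Chevalley's theorem. So either it lies in a proper algebraic subset, as claimed, or it contains a nonempty Zariski open set. We exclude the second possibility.

\subsection{Proof of the proposition: the general case}
Let $d\ge2$ and suppose that the block is not small. Assume that the proposition fails on a nonempty Zariski open set $\Sigma$, on which Lemma~\ref{lem:fiber} applies. Take the sequence of Lemma~\ref{lem:deg}. We omit $\iota$ and the index of the sequence, and pass to subsequences freely.

For each $\theta$, choose a representation $\theta'$ in which $p=q'_1$ violates the conclusion. Thus $p$ is proportional to no $q_k$, and $p\notin U$ if $e=m$. Put $u=w'_1$. Varying the last two layers of $\theta'$ gives
\begin{equation}\label{eq:incl}
\CC^np^r+up^{r-1}U'\subset T_{\theta'}=T_\theta\subset K_\theta .
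\end{equation}
By Lemma~\ref{lem:fiber}(c), $u$ and $p$ are nonzero and $\dim U'=e$. Scale $u$ and $p$ to unit length. By compactness we may assume that $u\to\bar u$, $p\to\bar p$ and $U'\to\bar U'$. Then $\bar p\in\bar U'\subset\cA$, $\dim\bar U'=e$, and
\begin{equation}\label{eq:lim}
\CC^n\bar p^{\,r}+\bar u\,\bar p^{\,r-1}\bar U'\subset\cS .
\end{equation}

\paragraph{Step 1: $\bar p\in Z$.} This step uses only \eqref{eq:lim}, so it applies to every neuron of $\theta'$ in the last hidden layer. Write $\bar p_\zeta=\lambda+s_\zeta$, with $\lambda$ a linear form in $t$ and $s_\zeta\in\CC$. Suppose that the $s_\zeta$ are not all equal.

\emph{Case $\lambda\ne0$.} For $s_\zeta\ne s_\eta$, the polynomial $g=(\lambda+s_\zeta)^r-(\lambda+s_\eta)^r$ satisfies $\CC^ng\subset E$. As a polynomial in $\lambda$, it has $r-1$ distinct roots. This contradicts (E3) if $n\ge2$. If $n=1$, then $r\ge3$, so it contradicts (E5) if $m\ge3$.

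Let $n=1$ and $m=2$, and scale so that $\lambda=t$. Since $e\ge2$, some nonzero $b\in\bar U'$ has constant entries. Choose $\zeta$ with $b_\zeta\ne0$, and $\eta$ with $s_\eta\ne s_\zeta$. Then
\[
b_\zeta(t+s_\zeta)^{r-1}-b_\eta(t+s_\eta)^{r-1}\in E .
\]
Any $d+2\le r$ distinct powers $(t+\sigma)^{r-1}$ are independent. Hence $s_\zeta=\alpha_k$ for some $k$, and $g\in E$ contradicts (E6).

\emph{Case $\lambda=0$.} For all $b\in\bar U'$ we have $\bar u(s_\zeta^{r-1}b_\zeta-s_\eta^{r-1}b_\eta)\in E$.

If $r\ge3$, then (E4) shows that $s_\zeta^{r-1}b_\zeta$ does not depend on $\zeta$. Taking $b=\bar p$, we see that $s_\zeta^r$ is a nonzero constant. So every $b\in\bar U'$ has the form $b_\zeta=s_\zeta a$ with $a\in Z$. Since $b\in\cA$, the polynomial $a$ is constant. Thus $e=1$, contradicting $e\ge m\ge2$.

If $r=2$, then $n\ge2$ and $m\ge3$. By (E3), the $s_\zeta$ take two opposite values. Whenever $s_\zeta=-s_\eta$, we get $\bar u(b_\zeta+b_\eta)\in E$. By (E1), all these sums $b_\zeta+b_\eta$ lie in one line $\CC v_k$, which does not depend on $b$. So the linear part of $b$ lies in a fixed line. If that linear part vanishes, the sums vanish, because $v_k$ is not constant; then $b\in\CC\bar p$. Thus $e\le2$, contradicting $e\ge m\ge3$.

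\paragraph{Step 2: the limit is a neuron of the reduced block.} If $e>m$, there is $b\in\bar U'\setminus Z$. Then \eqref{eq:cancel} and \eqref{eq:lim} give $\bar u\,\bar p^{\,r-1}\in E$.

If $e=m$, write $p=a+\delta c$, with $a\in U$, $\delta>0$, and $c\in A$ a unit vector orthogonal to $U$. Since $U\to Z$ and $\bar p\in Z$, we have $\delta\to0$ and $c\to\bar c\in\cA\setminus Z$. Apply Lemma~\ref{lem:deg}(iii) to $\CC^n(p^r-a^r)/\delta$. We get $\CC^n\bar p^{\,r-1}\bar c\subset\cS$, so $\CC^n\bar p^{\,r-1}\subset E$. By (E3), this forces $n=1$.

In both cases (E1) lets us scale $u$ and $p$ so that $(\bar u,\bar p)=(\bar w_k,v_k)$ for some $k$. From now on write $q,w,v,\bar w$ for $q_k,w_k,v_k,\bar w_k$. Scaling again by factors that tend to $1$, we arrange that
\[
u=w+\varepsilon\dot u,\qquad p=q+\varepsilon\dot p,\qquad \dot u\perp\bar w,\qquad \dot p\perp v,\qquad \|(\dot u,\dot p)\|=1 .
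\]
Here $\varepsilon\to0$, and $\varepsilon>0$ because $p$ is not proportional to $q$. Let $(\dot u,\dot p)\to(\xi,z)$. Then $(\xi,z)\ne0$, $z\in\cA$, $\xi\perp\bar w$ and $z\perp v$.

\paragraph{Step 3: several outputs.} Let $n\ge2$, so that $e>m$ by Step 2. The limit of $\CC^n(p^r-q^r)/\varepsilon\subset K_\theta$ gives $\CC^nv^{r-1}z\subset\cS$. By \eqref{eq:cancel} and (E3), $z\in Z$.

Choose $b\in U'$ converging to some $\bar b\notin Z$. The limit of $(up^{r-1}-wq^{r-1})b/\varepsilon\in K_\theta$, together with \eqref{eq:cancel}, gives
\[
\xi v^{r-1}+(r-1)\bar wv^{r-2}z\in E .
\]
By (E2) and orthogonality, $(\xi,z)=0$. This is a contradiction.

\paragraph{Step 4: one output.} Let $n=1$. Then $r\ge3$, $\xi=0$ and $z\notin\CC v$. Since $q^{r-1}A\subset K_\theta$, the space $K_\theta$ contains
\[
(p^r-q^r-r\varepsilon q^{r-1}\dot p)/\varepsilon^2\qquad\text{and}\qquad(p^{r-1}-q^{r-1})b/\varepsilon\quad(b\in U').
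\]
In the limit, $v^{r-2}zb\in\cS$ for $b=z$ and for all $b\in\bar U'$. The difference $z_\zeta b_\zeta-z_\eta b_\eta$ has degree at most one. So (E2) gives
\[
z_\zeta b_\zeta\equiv z_\eta b_\eta ,
\]
where $\equiv$ denotes equality in the integral domain $\CC[t]/(v)$.

Congruent entries of an element of $\cA$ are equal, since they differ by a constant. In particular, an element of $\cA$ with all entries $\equiv0$ lies in $\CC v$. Fix $\eta$. Taking $b=z$ gives $z_\zeta\equiv\sigma_\zeta z_\eta$ with $\sigma_\zeta=\pm1$, and hence $z_\eta\not\equiv0$. Cancelling $z_\eta$, we obtain
\begin{equation}\label{eq:signs}
b_\zeta\equiv\sigma_\zeta b_\eta\qquad\text{for all }b\in\bar U'\text{ and }\zeta\in\Gamma .
\end{equation}

\emph{Suppose that $\sigma_\zeta=-1$ for some $\zeta$.} Then $b_\eta-b_\zeta\equiv2b_\eta$. By \eqref{eq:signs}, the scalar functional $b\mapsto b_\eta-b_\zeta$ on $\bar U'$ has kernel $\CC v$. Therefore $e=m=2$ and $\bar U'\cap Z=\CC v$.

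Apply Step 1 to a second neuron $p_2=q'_2$. Its normalized limit lies in $\bar U'\cap Z=\CC v$. Since $p_2$ is not proportional to $p$, we can scale it so that $p_2=p+\gamma b$, where $0<\gamma\to0$ and $b\in U'$ is a unit vector orthogonal to $v$. By \eqref{eq:incl} for both neurons, $K_\theta$ contains
\[
2(p_2^r-p^r)-r\gamma b\,(p_2^{r-1}+p^{r-1})=-\binom r3\gamma^3p^{r-3}b^3+O(\gamma^4).
\]
So $v^{r-3}\bar b^3\in\cS$ for some $\bar b\in\bar U'\setminus\CC v$. As $\bar b_\zeta^3-\bar b_\eta^3\in\cP_2$, (E6) gives $\bar b_\zeta^3\equiv\bar b_\eta^3$. This contradicts $\bar b_\zeta\equiv-\bar b_\eta\not\equiv0$.

\emph{Hence all $\sigma_\zeta=1$.} Then $z\in Z$ and $\bar U'\subset Z$, so $e=m$ and $p\notin U$. Write $\dot p=a+\delta c$, with $a\in U$, $\delta>0$, and $c\in A$ a unit vector orthogonal to $U$. Then $\delta\to0$, $a\to z$ and $c\to\bar c\in\cA\setminus Z$. The space $K_\theta+U^r$ contains
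\[
\frac{p^r-(q+\varepsilon a)^r-r\varepsilon\delta\,q^{r-1}c}{\varepsilon^2\delta}=r(r-1)q^{r-2}ac+O(\varepsilon+\delta).
\]
By Lemma~\ref{lem:deg}(iii) and \eqref{eq:cancel}, $v^{r-2}z\in E$. This contradicts (E2), and the general case is proved.

\subsection{Proof of the proposition: one neuron and small blocks}
Let $d=1$. One output coordinate gives $(\alpha q_1)^r-(\alpha'q'_1)^r=c$, with constants $\alpha,\alpha'\ne0$ and $c$. The left side is the product of the $\alpha q_1-\omega\alpha'q'_1$ over the $r$-th roots of unity $\omega$. If $c\ne0$, all these factors are constant, and so is $q_1$, which is false for generic $\theta$. Hence one factor vanishes, which proves (a).

For small blocks we use a lemma on pencils.

\begin{lemma}\label{lem:pencil}
Let $\Pi$ be spanned by two coprime forms of degree $R\ge1$, and let $q_1,q_2$ be a generic basis of $\Pi$.
\begin{enumerate}
\item[(i)] Every square in $\spn\{q_1^2,q_2^2\}$ is a multiple of $q_1^2$ or of $q_2^2$.
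\item[(ii)] If $q_1^3+q_2^3=p_1^3+p_2^3$ for forms $p_1,p_2$ of degree $R$, then $\{p_1^3,p_2^3\}=\{q_1^3,q_2^3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a projective line that avoids the common zeros of $\Pi$. On it, $\Pi$ defines a map to $\mathbb P^1$ of degree $R$. So, up to scaling, all but finitely many members of $\Pi$ have $R$ simple zeros on the line. In particular, only finitely many members are squares.

(i) If $a^2q_1^2-b^2q_2^2$ is a square and $ab\ne0$, then the coprime forms $aq_1\pm bq_2$ are both squares. These two members and $q_1$, each known up to scaling, determine $q_2$ up to scaling. This excludes a generic basis.

(ii) We first show that the product of three generic members of $\Pi$ has no other factorization into three linearly dependent forms of degree $R$, up to order and scaling. It suffices to prove this on the line. Indeed, every irreducible factor of the product has a zero there, and the $3R$ zeros are distinct, so they determine how the factors are grouped.

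Choose a basis $f,g$ of $\Pi$, and an affine coordinate $x$ on the line, such that $f$ is monic with $R$ simple roots. For small $\tau$, the roots $x_i(\tau)$ of $f-\tau g$ are holomorphic in $\tau$. Roots belonging to different values of $\tau$ are distinct. A factorization of $\prod_{j=1}^3(f-\tau_jg)$ corresponds to a partition of $\{1,\dots,R\}\times\{1,2,3\}$ into sets $J_1,J_2,J_3$ of size $R$, with factors
\[
G_k=\prod_{(i,j)\in J_k}\big(x-x_i(\tau_j)\big).
\]
There are finitely many partitions, and linear dependence is an analytic condition. So it is enough to show the following: if $G_1,G_2,G_3$ are dependent for all small $(\tau_1,\tau_2,\tau_3)$, then the partition is the one given by the index $j$.

At $\tau_1=\tau_2=\tau_3=0$ we have $G_1G_2G_3=f^3$. Suppose that the monic polynomials $G_k$ are pairwise distinct there. Then their linear relation involves all three, so a common root of two of them is a simple root of each. Divide by the greatest common divisor. We get three dependent, pairwise coprime polynomials of some degree $s\ge1$, whose product has only $s$ distinct roots. The Mason--Stothers theorem \cite{St} requires at least $s+1$. So two of the $G_k$ coincide. Their square divides $f^3$, which forces $G_1=G_2=G_3=f$. Thus each $J_k$ contains exactly one pair $(i,j)$ for each $i$.

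Now take $\tau_1\ne0$ and $\tau_2=\tau_3=0$. The rational functions
\[
\frac{G_k}{f}=\prod_{(i,1)\in J_k}\frac{x-x_i(\tau_1)}{x-x_i(0)}
\]
have disjoint sets of poles. A linear relation can involve only those without poles, and it involves at least two. Hence all pairs $(i,1)$ lie in a single $J_k$. The same holds for $j=2,3$, which proves the statement on factorizations.

Finally, $q_1^3+q_2^3=\prod_{\omega^3=1}(q_1+\omega q_2)$ is a product of three generic members of $\Pi$. The three forms $p_1+\omega p_2$ are dependent and have the same product, so $p_1,p_2\in\Pi$. The binary cubic $X^3+Y^3$ has only one decomposition into two cubes, since the two linear forms must be the factors of its Hessian.
\end{proof}

For a small block, $\beta=0$ and $m=d=2$. The forms $q_1,q_2$ are coprime for generic $\theta$, since they can be specialized to $x_1^R,x_2^R$. Fix such a $\theta$ with $W_L$ generic. Replacing $W_{L-1}$ by $GW_{L-1}$, with $G\in\mathrm{GL}_2$ generic, makes $q_1,q_2$ a generic basis of their span.

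If $r=2$, then $n\ge2$, and the entries of $F_\theta$ span $\spn\{q_1^2,q_2^2\}$. This plane must equal $\spn\{(q'_1)^2,(q'_2)^2\}$, so Lemma~\ref{lem:pencil}(i) applies. If $(r,n)=(3,1)$, we absorb the output weights into the cubes and apply Lemma~\ref{lem:pencil}(ii). In both cases each $q'_j$ is proportional to some $q_k$. The set where the proposition fails therefore contains no nonempty Zariski open set. This completes the proof of Proposition~\ref{prop:key}. \qed

\section{Implications of the global localization theorem}\label{app:cor}
\begin{proof}[Proof of Example~\ref{ex:nine}]
The outputs of a generic block $((3,8,8),3)$ span a space $H=\spn\{v_1^3,\dots,v_8^3\}$ of dimension eight. Its classes of representations correspond to the bases of $H$ that consist of cubes, up to order and scaling. A cube $v^3$ lies in $H$ exactly when $[v]$ lies on every plane cubic through $[v_1],\dots,[v_8]$. These cubics form a pencil with nine distinct base points, and the ninth is real if the other eight are. By the Cayley--Bacharach theorem, a cubic through any eight of the points contains the ninth. So any eight of the nine cubes span $H$, and the block has nine representations.

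The other reduced blocks are $((3,8,3),7)$ and $((3,3,8),2)$. Both satisfy \eqref{eq:kruskal}. They occur where $d_{\ell-1}=8>\td_{\ell-1}$, so the corresponding factors in \eqref{eq:product} equal $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pyr}]
We check \eqref{eq:kruskal} for each reduced block $((a,d,n),r)$ and apply Corollary~\ref{cor:conj}. If $a\ge d\ge2$, the bound in \eqref{eq:kruskal} is at most $2$ for $n\ge2$, and at most $3$ for $n=1$. In the decoder we have $a=d_b\le d\le n$, and the bound is at most $(d+2\beta)/(d_b-1+\beta)\le r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
For a block $((a,d,n),r)$, the inequality reads $d\le n(r-d+1)$. When $a=2$ this is the parameter count \eqref{eq:count}. If it fails, the Jacobian of the block, and hence that of the network, has a kernel vector that is not an infinitesimal rescaling. So the inequality is necessary.

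For sufficiency we use Sylvester's classical argument. Let $a=2$, and let $F=\sum w_kv_k^r$ be generic. By general position, the $w_kv_k^{r-d}$ are independent. So a binary form $G$ of degree $d$ satisfies $G(\partial)F=0$ exactly when it vanishes at the $d$ points $[v_k]$. Any form of degree $d$ that vanishes at the points of another decomposition also annihilates $F$. Hence the two sets of points agree. The coefficients agree too, because the $v_k^r$ are independent.

For $a>2$, restrict to each coordinate plane $(x_1,x_i)$. The terms are determined on each plane. They are matched across planes by their coefficients of $x_1^r$, which are distinct. Thus all reduced blocks are globally identifiable, and Corollary~\ref{cor:conj} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
We use \cite[Theorem 1.1]{COV}. For $r\ge3$ and $ad<\binom{a+r-1}{r}$, a generic sum of $d$ powers $v_k^r$ in $a$ variables has a unique decomposition of length $d$, unless $(a,d,r)$ is $(3,9,6)$, $(4,8,4)$ or $(6,9,3)$. In those cases it has exactly two.

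Apply this to the first output of a reduced block $((a,d,n),r)$. The powers in each decomposition are independent, so they determine the remaining output weights. The block is therefore globally identifiable outside the three cases, and has at most two representations within them.

In the three cases, the trisecant lemma shows that the two decompositions have different spans. If $n\ge2$, the second output is a generic element of $\spn\{v_k^r\}$, so it does not lie in the other span. The block is then globally identifiable. Only the last block can have $n=1$, and Theorem~\ref{thm:main} gives the result.
\end{proof}

\end{document}
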